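# More Friends, More Profit? Sharp Bounds on the Cost of Density in a Referral Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much a seller can lose by moving her referral program to a denser network. We use the word-of-mouth (WOM) model of Carroni, Pin and Righi, with finite mean degrees and with consumers weighted by their number of links. For any sparser and denser in-degree distributions, we find the best possible guarantee on the share of referral profit that survives. This guarantee is the same under Private and Public WOM. When a homogeneous in-degree rises from $d$ to $d'$, it equals $(1-1/d)/(1-1/d')$, and a profitable private program always loses. These two facts also hold under the original unweighted formulas, and the second corrects the claim that density always benefits Private WOM. Under Public WOM, we compute the worst-case profit for every initial network, cost and new in-degree distribution. This gives a necessary and sufficient condition for density to be able to hurt. Finally, when the new in-degree distribution is unrestricted, density can drive private profit arbitrarily close to zero. Public profit has an explicit floor, which is positive exactly when the cost of posting is below a quarter of the initial mean out-degree.

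**JEL classification:** D42, D83, D85.

## 1 Introduction

A firm that rewards customers for recruiting their friends has to decide where invitations may circulate. Each platform that it adds creates new links between customers and potential buyers. These links carry the news further. They also put more customers in competition for the same reward, and the firm must compensate them for the messages that this competition wastes.

Carroni, Pin and Righi (2020), henceforth CPR, model this tension for two kinds of word of mouth. Under *Private WOM* a customer bears a cost for each friend contacted. Under *Public WOM* one post, at cost $c$, reaches all her friends. CPR's central conclusion is that the two kinds respond differently to density. Their Remark 2 states that a denser network always raises profit under Private WOM. Their Proposition 8 states that some denser network lowers profit under Public WOM if in-degrees are homogeneous and $c>\beta^2/(4(1-\beta))$, where $\beta$ is the share of uninformed consumers. They do not quantify the loss, and their evidence on losses with other in-degree distributions is numerical.

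In this paper we solve the worst-case comparison for arbitrary degree distributions with finite means and for every cost. We weight consumers by their number of links. Section 3.2 explains how this relates to CPR's formulas. There are three main findings.

First, we determine the *price of density*. For each pair of in-degree distributions there is an explicit number $\rho$ such that the seller keeps at least a share $\rho$ of her referral profit, whatever the cost, $\beta$ and the out-degrees. If $\rho<1$, no larger share can be guaranteed, under either kind of WOM (Proposition 2). For homogeneous in-degrees $d<d'$,
$$\rho=\frac{1-1/d}{1-1/d'}.$$
In that case density strictly *lowers* any positive private profit, contrary to CPR's Remark 2.

Second, we fix the initial network, the cost and the new in-degree distribution, and compute the infimum of public profit over all ways of assigning the new links to informed consumers (Proposition 5). This replaces CPR's Proposition 8 with a necessary and sufficient condition that does not require homogeneity. In our specification their cost threshold is neither necessary nor sufficient. The worst case is approached by giving all new links to the least connected customers, a pattern that CPR observed in simulations.

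Third, we let the new in-degree distribution vary too. Then every profitable program, private or public, is hurt by some denser network. Private profit can be pushed arbitrarily close to zero, whereas public profit has a floor that we compute exactly (Proposition 7).

Section 2 reviews earlier work. Sections 3 and 4 present the model and the seller's problem, and Section 5 contains the main results. Section 6 lets the seller combine the two channels, and Section 7 concludes. Proofs are in Appendix A. Appendix B treats CPR's unweighted formulas.

## 2 Related literature

The closest works are CPR and its precursor, Carroni, Pin and Righi (2017). We take from them the model, the comparison of networks by stochastic dominance, and the reduction of the seller's problem to the choice of a cutoff. They also show that the seller charges the monopoly price, as Arbatskaya and Konishi (2016) do in a related model. Lobel, Sadler and Varshney (2017) study the shape of referral payments, and Leduc, Jackson and Johari (2017) compare referrals with price discounts. We keep the linear bonus and vary the network.

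The idea that additional links may hurt through congestion is not new. It appears in the job-contact networks of Calvó-Armengol and Zenou (2005) and Dwork, Hays, Kleinberg and Raghavan (2024). Our diffusion function is a matching function on a random bipartite network, of the kind studied by Angelis and Bramoullé (2026). The effect behind our correction of Remark 2 is akin to the decreasing returns of urn-ball matching in Burdett, Shi and Wright (2001). Measuring the harm from extra links by a worst-case ratio follows work on Braess's paradox (Roughgarden, 2006). Our setting differs in that a seller re-optimizes the reward and leaves rents to customers whose degrees she cannot observe.

Our worst-case networks leave the seller indifferent among many cutoffs. This device is borrowed from the equal-revenue distributions of monopoly pricing (Tamuz, 2013; Kos and Messner, 2015; Roesler and Szentes, 2017), where the expression $w-w\ln w$ of Section 5.3 also arises. Here it has to accommodate concave diffusion, integer degrees and dominance over a given network. The weighting by degree is the one behind the friendship paradox (Feld, 1991).

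## 3 Model

There is a unit mass of consumers and production is costless. A share $1-\beta$, with $\beta\in(0,1)$, knows the product, values it at 1 and is charged 1. The others have valuations uniform on $[0,1]$ and can buy only if a friend informs them.

The seller announces a price $p\in[0,1]$ for new buyers and a bonus $b\ge0$. Informed consumers then decide whether to communicate. Whenever a new consumer buys, the bonus goes to one of the friends who informed her, drawn uniformly. A private message costs $c_{pr}>0$ and a public post costs $c>0$. Indifferent consumers may randomize. If there are several equilibria, the seller's preferred one is played.

### 3.1 The social network

Links run from informed to uninformed consumers and are matched at random. Out-degrees have distribution $f$ on $\{1,2,\dots\}$, with cumulative distribution $F$. In-degrees have distribution $g$ on $\{0,1,\dots\}$, with mean $\mu\in(0,\infty)$. CPR take $g(0)=0$. Writing $r=\beta/(1-\beta)$, we call $(f,g)$ a *network* if the two sides have the same number of links:
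$$\sum_k kf(k)=r\mu .$$
The number of links, per uninformed consumer, held by consumers of out-degree at least $k$ is
$$T(k)=\frac1r\sum_{j\ge k}jf(j).$$
Thus $T(1)=\mu$, and $T$ decreases to zero.

**Definition 1.** For given $\beta$, the network $(f',g')$ is *denser* than $(f,g)$ if $f'$ and $g'$ first-order stochastically dominate $f$ and $g$, respectively, and $\mu'>\mu$.

Primes always refer to the denser network and never denote derivatives. Since $j\mapsto j\mathbf 1\{j\ge k\}$ is nondecreasing,
$$T'(k)\ge T(k)\quad\text{for all }k.\tag{1}$$

### 3.2 Communication and congestion

If a fraction $L$ of the links is active, the share of uninformed consumers reached is
$$\Gamma(L)=\sum_{k\ge1} g(k)\bigl(1-(1-L)^k\bigr).$$
To compare networks we use the number of messages per uninformed consumer, $x=\mu L$. For $x\in[0,\mu]$ let
$$G(x)=\Gamma(x/\mu),\qquad A(x)=G(x)/x,\qquad A(0)=1 .$$
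The function $G$ is continuous, concave and strictly increasing. It has slope 1 at zero, and $G(x)\le\min\{x,1\}$.

A link ends at a consumer of in-degree $k$ with probability $kg(k)/\mu$. A message therefore earns the bonus with probability
$$\phi=(1-p)\sum_{k\ge1}\frac{kg(k)}{\mu}\,\frac{1-(1-L)^k}{kL}=(1-p)A(x).\tag{2}$$

As in CPR, $L$ is a fraction of links and $\phi$ is the value of a link. Their displayed formulas (3) and (6), however, average with weights $g(k)$ and $f(k)$, whereas we use weights proportional to $kg(k)$ and $kf(k)$. With our weights, the bonuses that consumers expect add up to those that the seller pays. The two expressions for $\phi$ coincide when in-degrees are homogeneous. The weights $kf(k)$ and randomization at the cutoff already appear in Carroni, Pin and Righi (2017, equation (7)) and in the proof of CPR's Proposition 8. All results outside Appendix B refer to the link-weighted specification.

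## 4 The seller's problem

The seller effectively buys messages. A private message costs her $c_{pr}$. A public message costs her $c/k$ when the marginal sender has degree $k$, and at that price she can buy at most $T(k)$ of them. The next lemma restates CPR's reduction in these terms.

**Lemma 1.** *The seller's optimal profit is $1-\beta+\frac\beta4V$, where $V$ equals*
$$V_{pr}=\max_{0\le x\le\mu}\{G(x)-4c_{pr}x\}\tag{3}$$
*under Private WOM, and*
$$V_{pub}=\sup_{k\ge1}\ \max_{0\le x\le T(k)}\Bigl\{G(x)-\frac{4c}{k}x\Bigr\}\tag{4}$$
*under Public WOM.*

We call $V$ the *referral profit*. It is nonnegative, and it is the only part of profit that depends on the network.

## 5 Choosing a denser network

Density has two effects. By (1), it weakly enlarges the supply of messages at each price. It also replaces $G$ with $G'$, which changes how many people a given number of messages reaches. Only the second effect can hurt.

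### 5.1 The price of density

Let $g'$ dominate $g$, with $\mu'>\mu$, and define
$$\rho(g,g')=\max\bigl\{\lambda\in[0,1]:\ G'(\lambda x)\ge\lambda G(x)\text{ for all }x\in[0,\mu]\bigr\}.\tag{5}$$
For $\lambda>0$ the condition reads $A'(\lambda x)\ge A(x)$. So $\rho$ is the largest share of the original traffic that the denser network can always carry without being more congested.

**Proposition 2.** *Fix such $g$ and $g'$, and let $\rho=\rho(g,g')$. The following holds under Private WOM and also under Public WOM.*

*(i) For every $\beta$, every cost, and all $f,f'$ such that $(f',g')$ is denser than $(f,g)$, we have $V'\ge\rho V$.*

*(ii) For every $\lambda\in(\rho,1]$, there are $\beta$, a cost and such $f,f'$ for which $V'<\lambda V$.*

*In particular, under either kind of WOM, the move from $g$ to $g'$ never lowers profit if and only if $G'\ge G$ on $[0,\mu]$.*

For part (i), the seller can keep the price per message and scale her purchases by $\rho$. Her expenditure is then multiplied by $\rho$, and her revenue by at least $\rho$. Part (ii) says that in the worst case she cannot improve on this response, whichever channel she uses.

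**Corollary 3.** *Let all in-degrees rise from $d\ge1$ to $d'>d$. Then*
$$\rho=\frac{1-1/d}{1-1/d'}.$$
*Moreover, $V'_{pr}<V_{pr}$ for every $c_{pr}<1/4$.*

In the setting of CPR's Proposition 8, the seller therefore loses at most a share $1/d$ of her referral profit. If $d=1$ she may lose nearly all of it.

The last statement of Corollary 3 does not depend on our weighting, because for Private WOM with homogeneous in-degrees our formulas are identical to CPR's. For example, with $c_{pr}<1/4$, raising the in-degree from 1 to 2 lowers $V_{pr}$ from $1-4c_{pr}$ to $(1-4c_{pr})^2$. The argument for their Remark 2 takes $\phi$ to increase with density, whereas the terms $(1-(1-L)^k)/(kL)$ decrease in $k$.

Formula (5) also applies to random and scale-free networks.

**Corollary 4.** *Let $g'$ dominate $g$, with $\mu'>\mu$.*

*(i) If both are Poisson, or both are binomial with the same number of trials, then $\rho=1$.*

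*(ii) If $g'$ is homogeneous, binomial or Poisson, and $g$ is arbitrary with $\mu>1$, then $\rho\ge1-1/\mu$.*

*(iii) If $g(k)\propto k^{-\gamma}$ and $g'(k)\propto k^{-\gamma'}$ on all of $\{1,2,\dots\}$, with $2<\gamma'<\gamma<3$, then $\rho=0$.*

Links that fall uniformly at random on the uninformed are thus harmless. Links that thicken a power-law tail direct messages to people who already receive many, and the relative loss can then be almost total.

### 5.2 Which additional links hurt most?

Proposition 2 takes the worst case across markets. We now ask what can happen in one given market under Public WOM. Fix $\beta$, $c$, a network $(f,g)$, and a distribution $g'$ that dominates $g$ with $\mu'>\mu$. Let $\mathcal F$ be the set of all $f'$ for which $(f',g')$ is a denser network.

For a profit level $v\ge0$, define
$$\xi_k(v)=\max\Bigl\{y\in[0,\mu']:\ G'(x)-\frac{4c}{k}x\le v\ \text{ for all }x\in[0,y]\Bigr\}.$$
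This is the largest supply of messages at price $c/k$ that holds the seller to $v$. It is nonincreasing in $k$. Let
$$E_v(k)=r\sum_{j=1}^k\frac{\xi_j(v)-\xi_{j+1}(v)}{j}$$
be the mass of consumers of degree at most $k$ implied by this supply schedule. Call $v$ *admissible* if
$$\xi_1(v)=\mu',\qquad T(k)\le\xi_k(v)\ \text{ and }\ E_v(k)\le F(k)\quad\text{for all }k\ge1.\tag{6}$$
The level $v=1$ is admissible. Let $v^*$ be the infimum of the admissible levels.

**Proposition 5.** *For all $\beta$, $c$, $(f,g)$ and $g'$ as above,*
$$\inf_{f'\in\mathcal F}V_{pub}(f',g')=v^*.$$
*Hence some denser network with in-degree distribution $g'$ strictly lowers public profit if and only if $v^*<V_{pub}(f,g)$.*

*Moreover, every $v>v^*$ is admissible. For each such $v$ there are $f'\in\mathcal F$ and a degree $t$ such that $V_{pub}(f',g')\le v$ and*
$$F'(k)=E_v(k)\ \text{ for }k<t,\qquad F'(k)=F(k)\ \text{ for }k>t .$$

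A minimization over degree distributions thus reduces to locating one threshold. In the distributions that approach the infimum, only consumers of degree at most $t$ gain links, and none of them rises above $t+1$. Their links increase congestion without adding to the cheapest messages. CPR found numerically that adding links at the bottom of a binomial distribution can reduce profit (their Claim 1). Proposition 5 shows that, for any initial distribution, if some assignment of the new links is harmful, then so is one that adds links only at the bottom.

As an illustration, let $\beta=1/2$, let all initial degrees equal 1, and let the new in-degree be 2. Put $s=4c<1$, so that $V_{pub}=1-s$ and $G'(x)=x-x^2/4$. For $(1-s)^2\le v\le1-s$, the first two conditions in (6) hold, and
$$\xi_k(v)=2\Bigl(1-\tfrac sk-\sqrt{(1-\tfrac sk)^2-v}\Bigr)\qquad(k\ge2).$$
The third condition becomes $\sum_{k\ge2}\xi_k(v)/(k(k-1))\ge1$. This sum is continuous and strictly increasing in $v$, so density can hurt if and only if
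$$\sum_{k\ge2}\frac{\xi_k(1-s)}{k(k-1)}>1 .$$
We have $2(1-\sqrt s)<\xi_k(1-s)\le2(1-s)$. Hence density can hurt when $c\le1/16$ and cannot when $c\ge1/8$. CPR's condition here is $c>1/8$. The next result shows that the discrepancy goes beyond this example.

**Corollary 6.** *Fix $\beta$ and a network $(f,g)$.*

*(i) Suppose $g(0)=0$, and fix any $g'$ as above. For all sufficiently small $c$, some $f'\in\mathcal F$ strictly lowers public profit.*

*(ii) Suppose $g$ has bounded support, and fix any $c$. For all sufficiently large $d'$, every denser network with homogeneous in-degree $d'$ strictly raises public profit.*

### 5.3 Hubs and the profit floor

We now let both $f'$ and $g'$ vary. With $\Gamma$ the diffusion function of the initial network, define
$$a=\frac{4c(1-\beta)}{\beta},\qquad \sigma_v(L)=\sup_{0<u\le L}\frac{(\Gamma(u)-v)^+}{u},\qquad I(v)=\int_0^1\sigma_v(L)\,dL,$$
and
$$W=\inf\{v>0:\ I(v)<a\}.\tag{7}$$
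The number $W$ depends only on $g$ and $a$.

**Proposition 7.** *Fix $\beta$, the costs and a network $(f,g)$. Taking infima over all denser networks,*
$$\inf V'_{pr}=0,\qquad \inf V'_{pub}=W .$$
*Furthermore:*

*(i) If $V_{pub}>0$, then $W<V_{pub}$, so some denser network strictly lowers public profit.*

*(ii) $W>0$ if and only if $c<r\mu/4$, where $r\mu$ is the initial mean out-degree.*

*(iii) If $g(0)=0$ and $a<1$, then $W\ge w\ge1-\sqrt{2a}$, where $w\in(0,1)$ solves $w-w\ln w=1-a$. If all initial in-degrees equal 1, then $W=w$.*

The networks used in the proof attach all new links to a small group of *uninformed* hubs, so their in-degrees are far from homogeneous. Most messages are then wasted. Under Private WOM the seller pays for each of them, and her profit vanishes.

Under Public WOM the total cost of posting never exceeds $(1-\beta)c$, however many links there are. The seller must also pay rents to well-connected senders, and (7) measures the most that costs and rents together can take from her. In this sense Public WOM is the channel that is better protected against density.

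## 6 Combining Public and Private WOM

Suppose that the seller offers a separate bonus for each channel and that each informed consumer uses at most one channel. This differs from CPR's Section 6, where a consumer may use both. Let $V_{mix}$ be the resulting referral profit, normalized as in Lemma 1.

**Corollary 8.** *Proposition 2 holds for $V_{mix}$, and in part (ii) one can take $c_{pr}=c$. For any given network and costs, the infimum of $V'_{mix}$ over all denser networks is $W$.*

A second bonus may help in a particular network. It improves neither the guaranteed share $\rho$ nor the floor $W$.

## 7 Conclusion

Whether a denser network is safe for the seller, at all costs and out-degrees, depends on how the new links are spread among the uninformed. The condition is the same for Private and Public WOM, and so is the worst relative loss when it fails. The channels differ once the cost is fixed and density may grow without limit. Private profit can then vanish, while public profit stays above a positive floor if posting is cheap enough.

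These results rely on random matching, a single round of diffusion and bonuses that are linear in the number of referrals. We leave open how far nonlinear rewards can raise the floor.

## Appendix A Proofs

We use the following operation several times. An *$\eta$-extension* of a degree distribution selects each consumer with probability $\eta\in(0,1)$, independently of her degree, and gives each selected consumer an independent random number of additional links. The result dominates the original distribution and is within $\eta$ of it in total variation. The additional links can be chosen to give any prescribed larger mean.

### Proof of Lemma 1

Let $q=b(1-p)A(x)$ be the expected reward per message. Profit per uninformed consumer is
$$(p-b)(1-p)G(x)=p(1-p)G(x)-qx\le\tfrac14\bigl(G(x)-4qx\bigr),$$
with equality at $p=1/2$. Setting $b=0$ implements $x=0$.

Under Private WOM, $x>0$ requires $q\ge c_{pr}$. Conversely, any $x\in(0,\mu]$ is an equilibrium for $p=1/2$ and $b=2c_{pr}/A(x)$, since all senders are then indifferent. This gives (3).

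Under Public WOM, only consumers of degree at least $k=\lceil c/q\rceil$ can post in an equilibrium with $x>0$. Thus $x\le T(k)$ and $q\ge c/k$, so (4) is an upper bound.

Conversely, let $0<x\le T(k)$, and let $j\ge k$ be the largest integer with $x\le T(j)$. Set $p=1/2$ and $b=2c/(jA(x))$, so that $q=c/j$. Degrees above $j$ post, degrees below $j$ do not, and degree $j$ is indifferent. Since $T(j+1)<x\le T(j)$, randomization at degree $j$ produces exactly $x$ messages. The seller's referral profit is $G(x)-4cx/j\ge G(x)-4cx/k$. ∎

### Proof of Proposition 2

The set in (5) is closed and contains 0, so $\rho$ is well defined.

(i) Suppose $x$ is feasible in (3), or in (4) with cutoff $k$. By (1) and $\mu'>\mu$, the quantity $\rho x$ is feasible in the corresponding problem for the denser network. For every $s$,
$$G'(\rho x)-s\rho x\ge\rho\bigl(G(x)-sx\bigr).$$
Take $s=4c_{pr}$ or $s=4c/k$ and optimize.

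(ii) Let $\lambda\in(\rho,1]$. By (5) and continuity, there is $x_0\in(0,\mu)$ with $G'(\lambda x_0)<\lambda G(x_0)$. Let $s>0$ be the slope of $G'$ at the interior point $\lambda x_0$. By concavity,
$$P:=\max_{0\le x\le\mu'}\{G'(x)-sx\}=G'(\lambda x_0)-s\lambda x_0<\lambda\bigl(G(x_0)-sx_0\bigr).\tag{8}$$
Choose $\beta$ so that $r(\mu-x_0)\ge1$, and choose an integer $N\ge r\mu'$. Let $f$ and $f'$ be the distributions on $\{1,N\}$ with means $r\mu$ and $r\mu'$. Then $(f',g')$ is denser than $(f,g)$.

For Private WOM take $c_{pr}=s/4$. Then $V'_{pr}=P$ and $V_{pr}\ge G(x_0)-sx_0$.

For Public WOM take $c=sN/4$. Since $T(N)=\mu-f(1)/r\ge x_0$, we have $V_{pub}\ge G(x_0)-sx_0$. In the denser network $T'(k)=0$ for $k>N$, while $4c/k\ge s$ for $k\le N$. Hence $V'_{pub}\le P$.

In both cases (8) gives $V'<\lambda V$. The last assertion follows from (i) when $\rho=1$, and from (ii) with $\lambda=1$ otherwise. ∎

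### Proof of Corollary 3

For real $d\ge1$ let $H_d(x)=1-(1-x/d)^d$ on $[0,d]$, and let $H_\infty(x)=1-e^{-x}$. Homogeneous in-degree $d$ gives $G=H_d$. Recall that, for $y>0$, the expression $(1-y/n)^n$ is strictly increasing in real $n\ge y$ and tends to $e^{-y}$.

Let $1<d<d'\le\infty$ and $\lambda_0=(1-1/d)/(1-1/d')$. Put $y=(1-1/d)x$ for $x\in[0,d]$. The slope of $H_d$ at $x$ and the slope of $H_{d'}$ at $\lambda_0x$ are, respectively,
$$\Bigl(1-\frac y{d-1}\Bigr)^{d-1}\quad\text{and}\quad\Bigl(1-\frac y{d'-1}\Bigr)^{d'-1},$$
where the second is read as $e^{-y}$ if $d'=\infty$. The second is at least the first. Integrating in $x$,
$$H_{d'}(\lambda_0x)\ge\lambda_0H_d(x)\quad\text{on }[0,d].\tag{9}$$
Thus $\rho\ge\lambda_0$. This is trivially true also for $d=1$, where $\lambda_0=0$.

For $\lambda>\lambda_0$, as $x\to0$,
$$H_{d'}(\lambda x)-\lambda H_d(x)=\frac{\lambda x^2}{2}\Bigl[\Bigl(1-\frac1d\Bigr)-\lambda\Bigl(1-\frac1{d'}\Bigr)\Bigr]+O(x^3).$$
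This is negative for small $x>0$, so $\rho=\lambda_0$.

Finally, let $s=4c_{pr}<1$, and let $x$ be optimal in the denser network. Then $x>0$, because $H_{d'}$ has slope 1 at zero. If $x\le d$, then $H_d(x)-sx>H_{d'}(x)-sx$. If $x>d$, then $H_d(d)-sd=1-sd>H_{d'}(x)-sx$. Either way $V_{pr}>V'_{pr}$. ∎

### Proof of Corollary 4

(i) On $[0,\mu]$, a Poisson distribution gives $G=H_\infty$, and a binomial distribution with $n$ trials gives $G=H_n$. Neither formula depends on the mean.

(ii) Jensen's inequality gives $G\le H_\mu$, and in all three cases $G'\ge H_\infty$. Apply (9) with $d=\mu$ and $d'=\infty$.

(iii) Let
$$\psi_k(L)=\frac{1-(1-L)^k}{kL}=\frac1k\sum_{j=0}^{k-1}(1-L)^j.$$
Then $1-\psi_k(L)\le\min\{1,kL\}$, and $1-\psi_k(L)\ge1/2$ when $kL\ge2$. Fix $\lambda\in(0,1]$. By (2), as $x\to0$,
$$1-A(x)\le\sum_k\frac{kg(k)}\mu\min\{1,kx/\mu\}=O(x^{\gamma-2}),$$
whereas, for some $C>0$,
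$$1-A'(\lambda x)\ge\frac12\sum_{k\ge2\mu'/(\lambda x)}\frac{kg'(k)}{\mu'}\ge Cx^{\gamma'-2}.$$
Since $\gamma'<\gamma$, we get $A'(\lambda x)<A(x)$ for small $x$. So no $\lambda>0$ satisfies the condition in (5). ∎

### Proof of Proposition 5

By (4) and the definition of $\xi_k$, for any $f'\in\mathcal F$,
$$V_{pub}(f',g')\le v\iff T'(k)\le\xi_k(v)\ \text{ for all }k.\tag{10}$$
Also, for any sequence with $y_1=\mu'$, summation by parts gives
$$\sum_{j=1}^k\frac{y_j-y_{j+1}}j=\frac{\mu'-y_{k+1}}k+\sum_{j=1}^{k-1}\frac{\mu'-y_{j+1}}{j(j+1)}.\tag{11}$$
The right side is decreasing in each of $y_2,\dots,y_{k+1}$.

**Step 1: if $V_{pub}(f',g')\le v$ for some $f'\in\mathcal F$, then $v$ is admissible.** Since $T'(1)=\mu'$, (10) gives $\xi_1(v)=\mu'$. By (1) and (10), $T(k)\le\xi_k(v)$. The left side of (11) equals $F'(k)/r$ for $y_j=T'(j)$, and it equals $E_v(k)/r$ for $y_j=\xi_j(v)$. Therefore $E_v(k)\le F'(k)\le F(k)$. It follows that the infimum of profit is at least $v^*$.

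**Step 2: every $v>v^*$ is admissible, and $E_v(\infty):=\lim_kE_v(k)<1$.** Take an admissible $v_0<v$. Then $\xi_k(v)\ge\xi_k(v_0)$ for all $k$. Thus the first two conditions in (6) hold at $v$, and (11) gives $E_v\le E_{v_0}\le F$. Letting $k\to\infty$ in (11),
$$E_v(\infty)=r\sum_{j\ge1}\frac{\mu'-\xi_{j+1}(v)}{j(j+1)},$$
and likewise for $v_0$. If $\xi_k(v_0)=\mu'$ for all $k$, then $E_v(\infty)=0$. Otherwise $\xi_k(v_0)<\mu'$ for some $k\ge2$. Continuity of $G'$ then gives $\xi_k(v)>\xi_k(v_0)$, and so $E_v(\infty)<E_{v_0}(\infty)\le1$.

**Step 3: construction of $f'$.** Fix $v>v^*$ and let $\Delta=r(\mu'-\mu)>0$. By Step 2, the numbers $D_k=F(k)-E_v(k)$ are nonnegative and have a positive limit. So there is a first index $t$ with $\sum_{k=1}^tD_k\ge\Delta$. Define
$$F'(k)=\begin{cases}E_v(k),&k<t,\\ F(t)-\bigl(\Delta-\sum_{j<t}D_j\bigr),&k=t,\\ F(k),&k>t.\end{cases}$$
Both $E_v$ and $F$ are nonnegative and nondecreasing, and $E_v(t)\le F'(t)\le F(t)$. Hence $F'$ is a cumulative distribution with $F'\le F$. Its mean exceeds that of $F$ by $\sum_k(F(k)-F'(k))=\Delta$. Thus $f'\in\mathcal F$.

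**Step 4: profit is at most $v$.** For $j\le t$ we have $f'(j)\ge r(\xi_j(v)-\xi_{j+1}(v))/j$, with equality if $j<t$. So, for $k\le t+1$,
$$T'(k)=\mu'-\frac1r\sum_{j<k}jf'(j)\le\mu'-\bigl(\xi_1(v)-\xi_k(v)\bigr)=\xi_k(v).$$
For $j\ge t+2$ we have $f'(j)=f(j)$. So $T'(k)=T(k)\le\xi_k(v)$ for $k\ge t+2$. By (10), $V_{pub}(f',g')\le v$. Letting $v\downarrow v^*$ completes the proof. ∎

### Proof of Corollary 6

(i) Let $k_0$ be the smallest degree in the support of $f$. Since $T(k_0)=\mu$ and $G(\mu)=1$, we have $V_{pub}\ge1-4c\mu/k_0$.

Let $f'\in\mathcal F$ be a $\tfrac12$-extension of $f$. Then $f'(k_0)>0$, so $T'(k_0+1)<\mu'$. Pick $y$ with $\max\{\mu,T'(k_0+1)\}<y<\mu'$. In the denser network, any $x>y$ requires a cutoff $k\le k_0$. Therefore
$$V'_{pub}\le\max\{G'(y),\ 1-4cy/k_0\}.$$
As $G'(y)<1$ and $y>\mu$, this is below $1-4c\mu/k_0$ for small $c$.

(ii) First, $V_{pub}<1$. Indeed, all but finitely many cutoffs have $T(k)\le1/2$ and yield at most $1/2$, and each remaining maximum in (4) is below 1.

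Now let $d'\ge4$ and $k=\lceil rd'/2\rceil$. Any $f'$ with mean $rd'$ satisfies $\sum_{j<k}jf'(j)\le k-1<rd'/2$. Hence $T'(k)\ge d'/2\ge\sqrt{d'}$. Taking $x=\sqrt{d'}$ gives
$$V'_{pub}\ge1-e^{-\sqrt{d'}}-\frac{8c}{r\sqrt{d'}}.$$
This bound does not depend on $f'$ and tends to 1. ∎

### Proof of Proposition 7

The function $\Gamma$ is $\mu$-Lipschitz with $\Gamma(0)=0$. So $0\le\sigma_v\le\mu$, and $\sigma_v(L)=0$ for $L\le v/\mu$. Also $\sigma_v(L)$ is nondecreasing in $L$, and it is nonincreasing and convex in $v$. Hence $I$ is nonincreasing and continuous on $(0,\infty)$, and $I(1)=0$.

In a network with mean out-degree $m'=r\mu'$, the objective in (4) at $x=\mu'L$ equals
$$\Gamma'(L)-\frac{am'L}{k}.\tag{12}$$

**Step 1: lower bound.** Let $(f',g')$ be denser than or equal to $(f,g)$, so that $\Gamma'\ge\Gamma$. Let $v>0$ satisfy $v\ge V'_{pub}$. For $L\in(0,1]$, let $k(L)$ be the largest $k$ with $\mu'L\le T'(k)$. Every fraction $u\le L$ is feasible at cutoff $k(L)$, so $\Gamma(u)-v\le am'u/k(L)$. Therefore
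$$\sigma_v(L)\le\frac{am'}{k(L)},$$
and the inequality is strict for $L\le v/\mu$. The function $k(L)$ equals $j$ on an interval of length $jf'(j)/m'$. Integrating,
$$I(v)<a\sum_j\frac{m'}j\cdot\frac{jf'(j)}{m'}=a.\tag{13}$$
Thus $W\le v$ for all such $v$, and $V'_{pub}\ge W$.

**Step 2: a sequence of denser networks.** Fix $v>W$, so that $I(v)<a$, and fix $\eta\in(0,1)$. On $(0,1]$ define
$$h(L)=\frac{\sigma_v(L)}a+1-\frac{I(v)}a .$$
This is a nondecreasing probability density, bounded away from zero, and
$$a\,u\,h(u)\ge(\Gamma(u)-v)^+.\tag{14}$$
Let $Y$ have density $h$ and put $Z=1/h(Y)$. Writing $|\cdot|$ for Lebesgue measure, we have $\mathbb E Z=1$ and
$$\mathbb E\bigl[Z\mathbf 1\{Z\ge z\}\bigr]=|\{h\le1/z\}|\qquad(z>0).$$
Let $K\sim f$ be independent of $Z$, and let $f_n$ be the distribution of $K_n=K+\lceil nZ\rceil$. It dominates $f$, and its mean $m_n$ is finite and at least $r\mu+n$. Let $g_n$ be an $\eta$-extension of $g$ with mean $\mu_n=m_n/r$. Then $(f_n,g_n)$ is denser than $(f,g)$, and $\Gamma_n\le\Gamma+\eta$.

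**Step 3: supply of messages.** We always have $K_n\le nZ+K+1$. If $K+1\le\eta nZ$, then $K_n\le(1+\eta)nZ$. Otherwise $K_n\le(1+1/\eta)(K+1)$. In both cases,
$$K_n\mathbf 1\{K_n\ge k\}\le nZ\,\mathbf 1\{(1+\eta)nZ\ge k\}+(1+1/\eta)(K+1).$$
Take expectations and divide by $m_n\ge n$. For every $k$,
$$\frac{T_n(k)}{\mu_n}\le\Bigl|\Bigl\{h\le\frac{(1+\eta)n}k\Bigr\}\Bigr|+\delta_n,\qquad\delta_n=\frac{(1+1/\eta)(r\mu+1)}n.\tag{15}$$

**Step 4: upper bound.** We claim that, for every $k$ and every $L\in[0,T_n(k)/\mu_n]$,
$$\Gamma(L)-\frac{am_nL}k\le v+\eta+2\mu\delta_n.\tag{16}$$
If $L\le2\delta_n$, this follows from $\Gamma(L)\le\mu L$. Otherwise put $u=L-2\delta_n>0$. The set in (15) is an initial interval of $(0,1]$ whose length exceeds $u$. Hence $h(u)\le(1+\eta)n/k$. Using (14) and $\Gamma\le1$,
$$\frac{am_nL}k\ge\frac{anu}k\ge\frac{(\Gamma(u)-v)^+}{1+\eta}\ge\Gamma(u)-v-\eta .$$
Since $\Gamma(L)\le\Gamma(u)+2\mu\delta_n$, this proves (16).

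By (12) and $\Gamma_n\le\Gamma+\eta$,
$$V_{pub}(f_n,g_n)\le v+2\eta+2\mu\delta_n.$$
Let $n\to\infty$, then $\eta\to0$, then $v\downarrow W$. With Step 1, this gives $\inf V'_{pub}=W$.

In the same networks, the private objective is at most $\mu L+\eta-4c_{pr}\mu_nL$. For large $n$ this is at most $\eta$ for all $L$. Hence $\inf V'_{pr}=0$.

**Step 5: statements (i)–(iii).** If $V_{pub}>0$, apply (13) to $(f,g)$ itself with $v=V_{pub}$. By continuity, $I(v)<a$ also for some smaller $v>0$. This proves (i).

Since $\Gamma(u)/u\to\mu$ as $u\to0$, we have $\sigma_v(L)\uparrow\mu$ as $v\downarrow0$, for every $L>0$. By monotone convergence $I(v)\uparrow\mu$. Also $I(v)<\mu$ for every $v>0$, because $\sigma_v$ vanishes near zero. So $W=0$ if and only if $a\ge\mu$, that is, $c\ge r\mu/4$. This proves (ii).

If $g(0)=0$, then $\Gamma(u)\ge u$. Thus, for $v\in(0,1]$,
$$I(v)\ge\int_v^1\Bigl(1-\frac vL\Bigr)dL=1-v+v\ln v,$$
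with equality when $\Gamma(u)=u$. The right side decreases strictly from 1 to 0 and equals $a$ at $v=w$. So $W\ge w$, with equality when all in-degrees are 1. Finally, $1-v/L\ge L-v$ on $[v,1]$. Integrating at $v=w$ gives $a\ge(1-w)^2/2$, which completes (iii). ∎

### Proof of Corollary 8

Let $x$ and $z$ be the numbers of public and private messages per uninformed consumer. We first show that
$$V_{mix}=\sup_{k\ge1}\ \max_{\substack{0\le x\le T(k)\\ 0\le z\le\mu-x}}\Bigl\{G(x+z)-\frac{4c}kx-4c_{pr}z\Bigr\}.\tag{17}$$
The upper bound follows from the senders' participation constraints, as in Lemma 1.

For the converse, set $p=1/2$. Choose the bonuses so that, at total volume $x+z$, a private message earns $c_{pr}$ and a public message earns $c/j$, with $j$ as in Lemma 1. If $x=0$, set the public bonus to zero. Private messages leave no surplus, so posting decisions are as in Lemma 1. Those who do not post hold $\mu-x$ links and are willing to activate $z$ of them privately. This proves (17).

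Scaling $(x,z)$ by $\rho$ in (17) gives $V'_{mix}\ge\rho V_{mix}$. In the public example for Proposition 2(ii), take $c_{pr}=c$. Then $4c_{pr}=sN\ge s$, so $V'_{mix}\le P<\lambda V_{pub}\le\lambda V_{mix}$.

For the floor, $V'_{mix}\ge V'_{pub}\ge W$. In the networks $(f_n,g_n)$, once $4c_{pr}\mu_n\ge\mu$,
$$\Gamma_n(L+z/\mu_n)-4c_{pr}z\le\Gamma(L)+\eta .$$
By (16), $V_{mix}(f_n,g_n)\le v+2\eta+2\mu\delta_n$. Taking limits as before gives the result. ∎

## Appendix B The unweighted formulas

Here we take $g(0)=0$ and use the weights of CPR's equations (3) and (6), still allowing randomization at the cutoff. Let $S(k)=\sum_{j\ge k}f(j)$ and $\psi(L)=\sum_kg(k)\psi_k(L)$, with $\psi_k$ as in the proof of Corollary 4. Public referral profit becomes
$$V^\circ(f,g)=\sup_{k\ge1}\ \max_{0\le L\le S(k)}\Bigl\{\Gamma(L)-\frac{4c}k\,\frac{\Gamma(L)}{\psi(L)}\Bigr\}.$$
This expression is defined even when the means of $f$ and $g$ do not match. The counterpart of Proposition 5 is simpler, and the constant of Corollary 3 is unchanged. We do not claim our other results for this specification.

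**Proposition A.** *Let $(f,g)$, $g'$ and $\mathcal F$ be as in Section 5.2, with $g(0)=0$.*

*(i) $\inf_{f'\in\mathcal F}V^\circ(f',g')=V^\circ(f,g')$. So some $f'\in\mathcal F$ strictly lowers profit if and only if $V^\circ(f,g')<V^\circ(f,g)$.*

*(ii) If the in-degrees are homogeneous and equal to $d<d'$, then for all $f'\in\mathcal F$,*
$$V^\circ(f',g')\ge\frac{1-1/d}{1-1/d'}\,V^\circ(f,g).$$
*No larger constant is valid for all $\beta$, $c$, $f$ and $f'$.*

*Proof.* (i) Since $S'\ge S$, we have $V^\circ(f',g')\ge V^\circ(f,g')$. Conversely, let $f'\in\mathcal F$ be an $\eta$-extension of $f$, so that $S'\le S+\eta$. If $L\le S'(k)$, then $u=(L-\eta)^+\le S(k)$. Moreover $\Gamma'(L)\le\Gamma'(u)+\mu'\eta$, and $\Gamma'/\psi'$ is nondecreasing. Hence $V^\circ(f',g')\le V^\circ(f,g')+\mu'\eta$. Let $\eta\to0$.

(ii) With homogeneous in-degree $d$, we have $\Gamma(L)/\psi(L)=dL$. So $V^\circ$ is given by (4) with $G=H_d$ and with $dS(k)$ in place of $T(k)$. As $d'S'(k)\ge dS(k)$, the proof of Proposition 2(i) and Corollary 3 give the inequality.

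For sharpness, take $\beta=1/2$ and let all initial out-degrees equal $d$. Then $V^\circ(f,g)$ and $V^\circ(f,g')$ are the private profits (3) for in-degrees $d$ and $d'$, at $c_{pr}=c/d$. The claim follows from part (i), Proposition 2(ii) and Corollary 3. ∎
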